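# Global Optimality of Linear Controllers in Memory-Limited LQG Control: A Verification Theorem and an Exact Threshold for Scalar Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear-quadratic-Gaussian (LQG) problem of memory-limited partially observable stochastic control, Pontryagin's minimum principle yields a linear controller through a forward-backward Riccati system. We study whether this controller is optimal among nonlinear ones. For nondegenerate noise and a centered Gaussian initial state, we first prove that a linear matrix inequality certifies global optimality, in any dimension and on any finite horizon. We then consider the long-run average cost of an unstable or marginally stable scalar plant whose memory coordinates have equal noise and equal cost. If the memory cost is at most an explicit threshold, the one-dimensional Riccati controller is optimal among all nonlinear time-varying controllers of every memory dimension. Above the threshold, no time-invariant linear controller is optimal once the memory has three or more coordinates. With two or more coordinates, linear control loses at most a factor of two. In contrast, for a family of stable plants with one memory coordinate, even time-varying linear control loses an unbounded factor.

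## I. Introduction

The controller of a small device or a cell acts on a memory that is finite-dimensional, noisy, and costly to update. Memory-limited partially observable stochastic control (ML-POSC) was introduced by Tottori and Kobayashi to describe this situation [1]. They later identified its optimality equations with Pontryagin's minimum principle on the space of densities, and showed that the forward-backward sweep method (FBSM) decreases the cost monotonically [2]. In the LQG problem, a Gaussian density and a quadratic value function reduce these equations to a Riccati system, which defines a linear controller.

However, this reduction only produces a solution of a necessary condition. The sufficient condition in [2, Proposition 1] does not close the gap. It requires the expected Hamiltonian to be jointly convex in the density and the control, whereas this Hamiltonian is linear in the density with a slope that depends on the control. Later analysis of a related estimation model also optimizes over linear strategies [3], and a recent global result on the LQG cost landscape concerns linear controllers with a noiseless, free memory [4]. Because a memory-limited controller forgets, its information pattern is nonclassical, and Witsenhausen's counterexample [5] shows that linearity cannot be presumed.

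To address this question, we first prove a verification theorem for the finite-horizon problem with nondegenerate noise and a centered Gaussian initial state (Theorem 1). It gives a convex test which, when feasible, certifies that a fixed point of FBSM in the LQG problem is globally optimal.

We then solve the question exactly for the long-run cost of a scalar plant with drift coefficient $a\ge0$ and at least three equally noisy, equally costly memory coordinates. In normalized units, let $q$, $r$, and $M$ weigh the state, the state control, and the memory control. A time-invariant linear controller is optimal if and only if

$$M\le M_c:=\frac{q^2}{4r(1+a^2)}-\frac r4\Big(a+\sqrt{a^2+q/r}\Big)^2 \tag{1}$$

(Theorem 2). For the same plants, linear control is within a factor of two of optimal whenever there are at least two memory coordinates (Theorem 3). With one coordinate, it is optimal among time-invariant controls that have a stationary law (Theorem 4). Finally, for certain stable plants with one memory coordinate, all time-varying linear controllers are worse than a nonlinear one by an arbitrarily large factor (Theorem 5).

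The closest earlier results concern Witsenhausen's two-stage problem and its variants. They include conditions for linear optimality [6], an unbounded gap [7], and constant-factor bounds [8]. Lu and Li [9] recently found the exact region of linear optimality in Witsenhausen's problem. They use relative entropy and Fisher information for sufficiency, and modify the controller on a far Gaussian tail for necessity. Both devices appear below. In a problem that runs indefinitely, a tail modification also leaves a record in the memory, and our threshold comes from the cost of erasing it.

Entropy balances between a plant and a filter, and their relation to Landauer's principle [10], are established tools [11], [12]; see also [13]. Our Fisher information calculation is of Bakry–Émery type [14], with a matrix weight as in [15]. The feedback that we use to write a number into a noisy coordinate is a continuous-time form of the Schalkwijk–Kailath scheme [16].

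The rest of the paper proceeds as follows. Section II states the LQG problem. Section III gives the verification theorem. Section IV determines the threshold, and Section V treats a one-dimensional memory. Section VI discusses the results and their limits. The proofs are collected in the Appendix.

## II. Memory-Limited LQG Problem

In this section, we recall the LQG problem of [1], [2].

### A. Problem Formulation

The extended state $s=(x,z)\in\mathbb R^{d_x}\times\mathbb R^{d_z}$ consists of the state $x$ and the memory $z$. Its dynamics and cost are

$$ds_t=(As_t+Bu(t,z_t))\,dt+\sigma\,d\omega_t,\qquad J_T[u]=\mathbb E\Big[\int_0^T(s^\top Qs+u^\top Ru)\,dt+s_T^\top Ps_T\Big].$$

The coefficients are continuous in time, with $Q,P\succeq0$, $R\succ0$, and $D:=\sigma\sigma^\top\succ0$. The initial state is centered Gaussian with precision matrix $\Lambda_0\succ0$.

A control is *admissible* if it is Borel measurable and $|u(t,z)|\le C(1+|z|)$ on each bounded time interval. By Girsanov's theorem, it determines a unique law of the extended state.

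### B. Riccati System

Let $N:=BR^{-1}B^\top$ and $I_x:=(I\ \ 0)^\top\in\mathbb R^{(d_x+d_z)\times d_x}$. For a precision matrix $\Lambda$, put

$$\Gamma:=I_x\Lambda_{xx}^{-1}I_x^\top,\qquad K:=I-\Gamma\Lambda .$$

Under $\mathcal N(0,\Lambda^{-1})$, the conditional mean and covariance of $s$ given $z$ are $Ks$ and $\Gamma$. For a symmetric matrix function $\Phi(t)$, define

$$\mathcal R(\Phi):=\dot\Phi+Q+A^\top\Phi+\Phi A-\Phi N\Phi .$$

With $A_c:=A-N\Pi K$, the Riccati system of [1], [2] reads

$$\dot\Lambda=-A_c^\top\Lambda-\Lambda A_c-\Lambda D\Lambda,\qquad \mathcal R(\Pi)=-(I-K)^\top\Pi N\Pi(I-K), \tag{2}$$

where $\Lambda(0)=\Lambda_0$ and $\Pi(T)=P$. A solution defines the control $u^*=Us$, with $U:=-R^{-1}B^\top\Pi K$. This control depends only on $z$ and produces the density $p_t^*=\mathcal N(0,\Lambda(t)^{-1})$.

## III. Sufficient Condition for Global Optimality

In this section, we give a condition under which $u^*$ is a global minimizer. With complete observation, the usual verification argument needs $\mathcal R(\Pi)\succeq0$, whereas (2) has the opposite sign. The following theorem allows two corrections, which correspond to entropy and to Fisher information in the unobserved directions.

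**Theorem 1.** *Let $(\Pi,\Lambda)$ solve (2). Suppose that there are a constant $\theta\ge0$ and a continuously differentiable $d_x\times d_x$ matrix $\Theta(t)\succeq0$ such that*

$$\mathcal R\big(\Pi-\theta\Lambda-\Lambda I_x\Theta I_x^\top\Lambda\big)\succeq0\quad\text{on }[0,T]. \tag{3}$$

*Then $u^*$ minimizes $J_T$ over all admissible controls.*

*Proof.* See Appendix B. ∎

By a Schur complement, (3) is a linear matrix inequality in $(\theta,\Theta,\dot\Theta)$. The choice $\Theta=0$ gives an explicit test.

**Corollary 1.** *Let $(\Pi,\Lambda)$ solve (2), and put $\theta=\max_t\|\Pi\Gamma\|$. If $4\theta\|N\|\le\lambda_{\min}(D)$ on $[0,T]$, then $u^*$ is globally optimal.*

*Proof.* See Appendix B. ∎

## IV. Exact Threshold for a Scalar Plant

In this section, we obtain matching necessary and sufficient conditions for the long-run average cost.

### A. Problem Formulation

Let $x\in\mathbb R$ and $z\in\mathbb R^d$ start from the standard Gaussian law and obey

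$$dx=(ax+u)\,dt+d\omega,\qquad dz=(x\mathbf e_1+v)\,dt+d\nu . \tag{4}$$

Here $\omega$ and $\nu$ are independent standard Wiener processes, and $u$ and $v$ are admissible functions of $(t,z)$. The first memory coordinate receives the observation $dy=x\,dt+d\nu^1$. The others receive only intrinsic noise, and we call them *spare*. The cost is

$$J_T=\mathbb E\int_0^T\big(qx^2+ru^2+M|v|^2\big)\,dt,\qquad a\ge0,\quad q,r,M>0 .$$

The LQG experiment of [2] has $d=1$ and $a=q=r=M=1$.

We define the optimal long-run cost by

$$\bar J_d:=\liminf_{T\to\infty}\frac1T\inf_{u,v}J_T .$$

We write $\bar J_d^{\rm lin}$ for the infimum of $\liminf_T J_T/T$ over time-invariant linear controls. We also put $\lambda:=\sqrt{a^2+q/r}$ and $\Psi:=r(a+\lambda)$.

### B. Linear Controllers

For $0<h\le1$, $k>a/h$, and $S>0$, define

$$V(h,k):=\frac{1+k^2}{2(hk-a)},\qquad X:=S+V(h,k),$$

$$f_h(k,S):=qX+r\frac{(aX+1/2)^2}{S}+M\frac{(hS+k/2)^2}{S}. \tag{5}$$

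This is the cost of a linear controller that uses one memory direction with signal gain $h$. Its estimate of $x$ has slope $k$, variance $S$, and error variance $V(h,k)$. We abbreviate $V(k):=V(1,k)$.

**Lemma 1.** *We have $\bar J_1^{\rm lin}=\min_{k,S}f_1$, and $\bar J_d^{\rm lin}=\min_{h,k,S}f_h$ for $d\ge2$.*

*Proof.* See Appendix C. ∎

The function $f_1$ is strictly convex. Let $(k^*,S^*)$ be its minimizer and $J_R$ its minimum. The corresponding controller is

$$u=-gkz,\quad v=-Gz,\qquad g:=\frac{aX+1/2}{S},\quad Z:=\frac S{k^2},\quad G:=hk+\frac1{2Z}, \tag{6}$$

evaluated at $(h,k,S)=(1,k^*,S^*)$. We call it the *Riccati controller*. Indeed, let $\Lambda$ be its stationary precision matrix, and let $s^\top\Pi s$ be the total cost of its noise-free trajectory from $s$. The first-order condition for the two gains [17] is

$$\Pi\,(k,1)^\top=(rgk,\ MG)^\top, \tag{7}$$

which makes $(\Pi,\Lambda)$ a constant solution of the differential equations in (2).

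**Lemma 2.** *For the Riccati controller, the three numbers $M-M_c$, $S^*-k^*/2$, and $g-a-\lambda$ have the same sign.*

*Proof.* See Appendix D. ∎

### C. Nonlinear Controllers

In the long run, the memory control must remove the entropy that enters the memory. This costs at least $2M$ per nat and leads to the following bound.

**Lemma 3.** *For every $d\ge1$ and $0\le\theta\le M$,*

$$\bar J_d\ge\inf_{k>a,\ S>0}f^\theta(k,S),\qquad f^\theta:=f_1-\frac MS\Big(S+\frac k2-\frac{\theta k}M\Big)^2 .$$

*Proof.* See Appendix E. ∎

In the other direction, suppose that the memory fluctuates by $L$ standard deviations. A nonlinear controller need not pull it back. It can let the memory drift to a new location and resume linear control there, which saves about $\mathcal EL^2$ for an explicit constant $\mathcal E$. The new location carries about $L^2/2$ nats, and a spare coordinate allows them to be erased at a cost of about $ML^2$. It turns out that $\mathcal E>M$ exactly when $S^*>k^*/2$.

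**Lemma 4.** *If $S^*>k^*/2$, a time-periodic nonlinear controller with $d=2$ has a long-run average cost below $J_R$.*

*Proof.* See Appendix F. ∎

### D. Necessary and Sufficient Condition

**Theorem 2.** *Consider (4) with $a\ge0$, and let $M_c$ be given by (1).*

1. *If $M\le M_c$, then $\bar J_d=\bar J_d^{\rm lin}=J_R$ for every $d\ge1$.*
2. *If $M>M_c$, then $\bar J_d<J_R$ for every $d\ge2$, and $\bar J_d<\bar J_d^{\rm lin}$ for every $d\ge3$.*

*Proof.* See Appendix G. ∎

For an integrator ($a=0$), the threshold is $M_c=q(q-r)/(4r)$. For $a=q=r=1$, as in [2], it is negative, so the second case holds for every $M>0$.

The general test of Section III detects the same threshold.

**Proposition 1.** *For the constant pair $(\Pi,\Lambda)$ of the Riccati controller, (3) has a constant solution $\theta,\Theta\ge0$ if and only if $M\le M_c$.*

*Proof.* See Appendix G. ∎

Above the threshold, the loss from using a linear controller remains bounded.

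**Theorem 3.** *For (4) with $a\ge0$ and $d\ge2$, we have $\bar J_d^{\rm lin}\le2\bar J_d$.*

*Proof.* See Appendix H. ∎

## V. One-Dimensional Memory

In this section, we remove the spare coordinates. The Riccati controller is then the best stationary controller on both sides of the threshold.

**Theorem 4.** *Consider (4) with $a\ge0$ and $d=1$. If a time-invariant admissible control has an invariant probability law, its mean running cost under that law is at least $J_R$.*

*Proof.* See Appendix I. ∎

The next result concerns a stable plant and a memory that is free to drift. Consider

$$dx=(-\varepsilon x+u)\,dt+d\omega,\qquad dz=(x+v)\,dt+\gamma\,d\nu,\qquad J_T=\mathbb E\int_0^T(\varepsilon x^2+u^2+v^2)\,dt, \tag{8}$$

with $x,z\in\mathbb R$ and a standard Gaussian initial law.

**Theorem 5.** *For every $C>0$, there are $\varepsilon,\gamma>0$ and a bounded, smooth, time-invariant control for (8) with the following property. For all sufficiently large $T$, every admissible control that is affine in $z$, with arbitrary time dependence, costs at least $C$ times as much.*

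*Proof.* See Appendix J. ∎

Thus the linear form in [2, Proposition 5] describes solutions of the minimum principle, but it does not always describe optimal or nearly optimal controls.

## VI. Discussion

We have given a convex test for the global optimality of the linear controllers computed by FBSM. For the scalar problem (4), the test with constant multipliers is feasible exactly up to the threshold $M_c$. The threshold has a simple interpretation. The multiplier $\theta=M(S^*/k^*+1/2)$ indicates that the Riccati controller pays a marginal price $2\theta$ for removing one nat from its memory. A spare coordinate offers the price $2M$, in analogy with Landauer's principle. When such a coordinate is available, the Riccati controller is optimal exactly when its own price is not higher.

Several questions remain open. For $M>M_c$, we have not determined $\bar J_d$, and the improvement constructed in Lemma 4 is extremely small. In that range, we have not decided when $\bar J_d=\bar J_d^{\rm lin}$ for $d=1,2$, or whether time-varying linear controllers improve on $\bar J_d^{\rm lin}$. For stable plants and vector states, Theorem 1 provides only a sufficient condition.

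## Appendix: Proof

Symbols introduced within a subsection are local to it unless stated otherwise.

### A. Regularity

We first justify the entropy calculations. Given an admissible $u$, choose $u_n\in C_c^\infty$ converging to $u$ almost everywhere with a common linear growth bound. Since $z_t$ has a density, $\mathbb E\int_0^T|u_n-u|^2dt\to0$ under the law of $u$. By Girsanov's theorem and Pinsker's inequality, the path laws converge in total variation. Fourth moments are uniformly bounded, so $J_T[u_n]\to J_T[u]$. It therefore suffices to prove lower bounds for $u\in C_c^\infty$.

For such a control, the noise is additive and the drift has bounded derivatives. Hence the stochastic flow $\phi_t$ and its inverse have deterministically bounded derivatives of every positive order. The density

$$p_t(s)=\mathbb E\big[p_0(\phi_t^{-1}(s))\det\nabla\phi_t^{-1}(s)\big]$$

is smooth, positive, and bounded. Differentiation gives

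$$|\partial^\alpha p_t/p_t|(s_t)\le C_\alpha\,\mathbb E\big[(1+|s_0|)^{|\alpha|}\,\big|\,s_t\big].$$

Thus $\log p_t$ and its spatial derivatives have moments of all orders, uniformly on $[0,T]$. The same holds for the marginal density of $z$. These bounds justify the differentiations and integrations by parts below.

### B. Proof of Theorem 1 and Corollary 1

Let $\Phi$ be the argument of $\mathcal R$ in (3), and define

$$\mathcal H_\Phi(s,u):=s^\top(Q+\dot\Phi)s+u^\top Ru+2s^\top\Phi(As+Bu).$$

Then $\min_u\mathcal H_\Phi(s,u)=s^\top\mathcal R(\Phi)s\ge0$. For the same expression with $\Pi$, completing the square and using (2) gives

$$\mathcal H_\Pi(s,Us+\delta)=\delta^\top R\delta+2\delta^\top B^\top\Pi\Gamma\Lambda s\qquad\text{for all }s,\delta. \tag{9}$$

Let $u\in C_c^\infty$ produce the density $p_t$, and put

$$\delta:=u-u^*,\qquad\varphi:=\log(p_t/p_t^*),\qquad\eta:=\nabla\varphi,\qquad\rho:=\Lambda^{-1}\eta .$$

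By Itô's formula, $J_T[u]-J_T[u^*]=\int_0^T\mathbb E\,\mathcal H_\Pi(s,Us+\delta)\,dt$. The vector $\Gamma\Lambda(\rho-s)=\Gamma\nabla\log p_t$ involves only $\nabla_x\log p_t$, whose conditional mean given $z$ is zero. Since $\delta$ is a function of $(t,z)$, (9) gives

$$J_T[u]-J_T[u^*]=\int_0^T\mathbb E\,\mathcal H_\Pi(\rho,U\rho+\delta)\,dt. \tag{10}$$

The Fokker–Planck equations of $p_t$ and $p_t^*$ yield

$$\partial_t\varphi=-\operatorname{div}(B\delta)+s^\top\Lambda B\delta-(A_cs+B\delta+D\Lambda s)^\top\eta+\tfrac12\eta^\top D\eta+\tfrac12\operatorname{tr}(D\nabla^2\varphi).$$

Introduce the operator

$$\hat{\mathcal L}:=(D\nabla\log p_t-A_cs-B\delta)^\top\nabla+\tfrac12\operatorname{tr}(D\nabla^2).$$

Integration by parts gives $\frac d{dt}\mathbb E\,\psi=\mathbb E(\partial_t-\hat{\mathcal L})\psi$ for the functions $\psi(t,s)$ used here. Taking $\psi=\varphi$, we obtain

$$\frac d{dt}\mathbb E[2\varphi]=\mathbb E\big[2\eta^\top B\delta-\eta^\top D\eta\big]. \tag{11}$$

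Next, we differentiate the equation of $\varphi$ with respect to $x$. No derivative of $\delta$ remains, because $\delta$ does not depend on $x$. The result is

$$(\partial_t-\hat{\mathcal L})\eta_x=\chi_x,\qquad\chi:=\Lambda B\delta-(A_c^\top+\Lambda D)\eta .$$

With $\nabla\eta_x$ denoting the Jacobian matrix, it follows that

$$\frac d{dt}\mathbb E[\eta_x^\top\Theta\eta_x]=\mathbb E\big[\eta_x^\top\dot\Theta\eta_x+2\eta_x^\top\Theta\chi_x\big]-\mathbb E\operatorname{tr}\big(\Theta\,\nabla\eta_x\,D\,\nabla\eta_x^\top\big), \tag{12}$$

and the trace is nonnegative.

To identify the other terms, suppose that a vector $\rho$ moved according to $\dot\rho=A_c\rho+B\delta$. By (2), $\eta=\Lambda\rho$ would satisfy $\dot\eta=\chi$, and the derivative of $\rho^\top\Lambda\rho$ would be the integrand in (11). The derivative of

$$\rho^\top(\Pi-\Phi)\rho=\theta\rho^\top\Lambda\rho+\eta_x^\top\Theta\eta_x$$

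would be $(\mathcal H_\Pi-\mathcal H_\Phi)(\rho,U\rho+\delta)$. This is an algebraic identity in $(\rho,\delta)$. Hence (11) and (12) show that $\mathcal S_t:=\mathbb E[2\theta\varphi+\eta_x^\top\Theta\eta_x]$ satisfies

$$\dot{\mathcal S}_t\le\mathbb E(\mathcal H_\Pi-\mathcal H_\Phi)(\rho,U\rho+\delta)\le\mathbb E\,\mathcal H_\Pi(\rho,U\rho+\delta).$$

We have $\mathcal S_0=0$, and $\mathcal S_T\ge0$ because $\mathbb E\varphi$ is a relative entropy. Therefore (10) proves the theorem.

For $\Theta=0$, the same identities give

$$\mathcal H_\Phi(\rho,U\rho+\delta)=\delta^\top R\delta+2\delta^\top B^\top(\Pi\Gamma-\theta I)\eta+\theta\eta^\top D\eta .$$

Under the assumptions of Corollary 1, $\|\Pi\Gamma-\theta I\|\le2\theta$. The minimum over $\delta$ is then at least $\theta(\lambda_{\min}(D)-4\theta\|N\|)|\eta|^2\ge0$, so (3) holds. ∎

### C. Proof of Lemma 1

Choose a unit vector $\mathbf n$ with $\mathbf n^\top\mathbf e_1=h$, which is possible for every $h\in(0,1]$ if $d\ge2$. Apply (6) to the coordinate $\mathbf n^\top z$, and leave the orthogonal coordinates uncontrolled. Substitution shows that the positive definite matrix

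$$\begin{pmatrix}X&kZ\\kZ&Z\end{pmatrix}$$

solves the Lyapunov equation of $(x,\mathbf n^\top z)$. Hence this pair is stable, and its average cost is $f_h(k,S)$. The sublevel sets of (5) in $(h,k,S)$ are compact, so the minima exist.

Conversely, take a time-invariant linear control with finite average cost. Let $z'$ be the projection of $z$ onto the orthogonal complement of the common kernel of $u$ and $v$. Then $(x,z')$ is a linear diffusion with nondegenerate noise, and the running cost is positive definite in $(x,z')$. This diffusion must therefore be stable.

Under its stationary law, write $m:=\mathbb E[x|z']=k\,\mathbf n^\top z'$, where $k\ge0$ and $\mathbf n$ is a unit vector in the range of the projection. Put $h:=\mathbf n^\top\mathbf e_1$, $S:=\mathbb Em^2$, and $V:=\mathbb E(x-m)^2$. Stationarity of the second moments of $x-m$, $x$, and $m$ gives

$$2(hk-a)V=1+k^2,\qquad\mathbb E[um]=-\big(a(S+V)+\tfrac12\big),\qquad\mathbb E[m\,\mathbf n^\top v]=-\big(hS+\tfrac k2\big).$$

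The first identity forces $hk>a$, and hence $h=1$ when $d=1$. The Cauchy–Schwarz inequality applied to the other two shows that the cost is at least $f_h(k,S)$. ∎

### D. Proof of Lemma 2

For $X=S+V$ and $\iota:=aV+1/2$, expansion gives

$$qX+r\frac{(aX+1/2)^2}S=\Psi+\frac{\Psi^2}rV+r\frac{(\lambda S-\iota)^2}S. \tag{13}$$

Consequently,

$$f_1=F(k)+\frac{r(\lambda S-\iota)^2+M(S-k/2)^2}{S},\qquad F(k):=\Psi+\frac{\Psi^2}rV(k)+2Mk. \tag{14}$$

The function $F$ is convex. For $V=V(k)$, we have $2\iota/k=a+(1+a^2)/(k-a)$. Thus $\iota/\lambda-k/2$ has the sign of $k_0-k$, where

$$k_0:=a+\frac{1+a^2}{\lambda-a}.$$

We keep the symbols $\iota$, $F$, and $k_0$ for Appendix H.

Minimization over $S$ gives $S^2=(r\iota^2+Mk^2/4)/(r\lambda^2+M)$. Hence $S^*$ lies between $\iota/\lambda$ and $k^*/2$, strictly so if they differ. Since $g=a+\iota/S^*$, both $S^*-k^*/2$ and $g-a-\lambda$ have the sign of $k_0-k^*$.

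If $k^*\ne k_0$, then

$$F(k^*)<J_R\le f_1(k_0,k_0/2)=F(k_0),$$

and convexity gives $F'(k_0)(k_0-k^*)>0$. If $k^*=k_0$, the last term of $f_1$ in (14) vanishes to second order at the minimizer, so $F'(k_0)=0$. Finally,

$$F'(k_0)=2M+\frac{\Psi^2}{2r}\Big(1-\frac{(\lambda-a)^2}{1+a^2}\Big)=2(M-M_c).\qquad∎$$

### E. Proof of Lemma 3

Choose horizons $T\to\infty$ and controls in $C_c^\infty$ with $J_T/T\to\bar J_d$. After shortening each horizon by at most $T^{2/3}$, we may assume $\mathbb Ex_T^2=O(T^{1/3})$. The cost bound also gives $\mathbb E|z_T|^2=O(T^2)$. Hence the differential entropies $H(z_T)$ and $H(x_T|z_T)$ are bounded above by $O(\log T)$.

Let $\ell:=\log p_t(x,z)$, $\ell_0:=\log p_t(z)$, and $m:=\mathbb E[x_t|z_t]$. The marginal of $z$ obeys the Fokker–Planck equation with drift $m\mathbf e_1+v$. Therefore

$$\frac d{dt}H(z)=-\mathbb E[m\,\partial_{z^1}\ell_0]-\mathbb E[v^\top\nabla\ell_0]+\tfrac12\mathbb E|\nabla\ell_0|^2 . \tag{15}$$

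Subtracting this from the corresponding identity for the joint entropy gives

$$\frac d{dt}H(x|z)=a+\mathbb E[m\,\partial_{z^1}\ell_0]+\tfrac12\mathbb E\big[(\partial_x\ell)^2+|\nabla_z(\ell-\ell_0)|^2\big]. \tag{16}$$

Write $\langle\cdot\rangle:=T^{-1}\int_0^T\mathbb E[\cdot]\,dt$, and define

$$S:=\langle m^2\rangle,\quad V:=\langle(x-m)^2\rangle,\quad k:=-\langle m\,\partial_{z^1}\ell_0\rangle,\quad\mathcal I:=\langle|\nabla\ell_0|^2\rangle .$$

Then $k^2\le S\mathcal I$, and (15) gives $\langle v^\top\nabla\ell_0\rangle\ge k+\mathcal I/2-o(1)$. Since $S$ and $\langle|v|^2\rangle$ are bounded, so are $\mathcal I$ and $k$. We pass to a subsequence along which these averages converge, and use the same symbols for the limits.

Integration by parts gives $\langle(x-m)\partial_x\ell\rangle=-1$ and $\langle(x-m)\partial_{z^1}(\ell-\ell_0)\rangle=k$. By (16) and the Cauchy–Schwarz inequality,

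$$2(k-a)V\ge1+k^2 . \tag{17}$$

Thus $k>a$ and $V\ge V(k)$. The equation of $\mathbb Ex^2$ gives $\langle um\rangle=-a(S+V)-1/2$. Hence $S>0$ and

$$\langle u^2\rangle\ge\big(a(S+V)+\tfrac12\big)^2/S. \tag{18}$$

For $0\le\theta\le M$, completing the square gives

$$M\langle|v|^2\rangle\ge2\theta\langle v^\top\nabla\ell_0\rangle-\frac{\theta^2}M\mathcal I\ge2\theta k+\theta\Big(1-\frac\theta M\Big)\frac{k^2}S .$$

Because $a\ge0$, replacing $V$ by $V(k)$ can only decrease these bounds. With $X=S+V(k)$, we conclude that

$$\bar J_d\ge qX+r\frac{(aX+1/2)^2}S+2\theta k+\theta\Big(1-\frac\theta M\Big)\frac{k^2}S=f^\theta(k,S).\qquad∎ \tag{19}$$

### F. Proof of Lemma 4

We write $k,S$ for $k^*,S^*$. In this subsection, $z$ is the first memory coordinate, $s=(x,z)$, and $\zeta$ is the spare coordinate. Let $\kappa(z):=-(gk,G)^\top z$ be the Riccati controller, $A_c$ its stable closed-loop matrix, and $p^*=\mathcal N(0,\Lambda^{-1})$ its stationary law.

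For a large parameter $L$, put

$$z_\star:=L\sqrt Z,\qquad s_\star:=(k,1)^\top z_\star,\qquad\varpi:=p^*\{z\ge z_\star\}\asymp L^{-1}e^{-L^2/2}.$$

A quantity is *negligible* if it is $O(e^{-CL^2})$ for every $C$, and an event is negligible if its probability is. An event is *rare* if its probability is $O(\varpi L^{-C})$ for every $C$.

By (7), the noise-free trajectory of $\kappa$ from $s_\star$ costs $(rgS+MGZ)L^2$. The noise-free trajectory with $u=-(a+\lambda)x$ and $v=0$ costs $\Psi SL^2$. The difference is $\mathcal EL^2$, where Lemma 2 gives

$$\mathcal E:=r(g-a-\lambda)S+M\big(S/k+\tfrac12\big)>M. \tag{20}$$

**Step 1: One stage.** Let $b:=L^{3/2}$ and $t_1:=L^{-5/4}$. On $[0,b]$, let $\bar s=(\bar x,\bar z)$ be the noise-free trajectory from $s_\star$ under

$$\bar u=-(a+\lambda)\bar x,\qquad\bar v=2b\ \text{ on }[0,t_1],\qquad\bar v=1\ \text{ on }(t_1,b].$$

On this interval, set $\vartheta:=(z_\star+\bar z)/2$. Put $\Delta:=\bar z(b)=b+O(L)$. On $(b,b+L^3]$, set $\bar s:=(0,\Delta)$, $\bar u=\bar v:=0$, and $\vartheta:=\Delta/2$.

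A *stage* applies the following control on $[0,b+L^3]$:

$$(u,v)^\top=\begin{cases}\kappa(z-\bar z)+(\bar u,\bar v)^\top,&z\ge\vartheta,\\[2pt]\kappa(z)-C_0\Delta\,(k,1)^\top\mathbf 1\{t>b,\ z\ge\Delta/4\},&z<\vartheta.\end{cases}$$

We call the term containing the constant $C_0$ the barrier. Let $s_0\sim p^*$, and let $s^0$ be the stationary process driven by $\kappa$ with the same initial value and noise. Outside a negligible event, $|s^0|\le L^{5/4}$ throughout the stage. The pathwise statements in Steps 2 and 3 are made on this event.

**Step 2: The stage ends near one of two centers.** Let $w:=s-s^0$ and $\delta:=(u,v)^\top-\kappa(z)$. Then

$$\frac d{dt}w^\top\Lambda w=-|\Lambda w|^2+2w^\top\Lambda\delta .$$

Since $\Lambda(k,1)^\top=(0,1/Z)^\top$ and $w_z>0$ in the barrier, the barrier contributes a nonpositive term. The other values of $\delta$ are $O(\Delta)$. Hence $|s|=O(\Delta)$, and the drift of $z$ apart from the barrier is at most $C_1\Delta$, with $C_1$ independent of $C_0$. We take $C_0:=C_1+1$.

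After time $b$, the vector $w$ decays exponentially in the norm defined by $\Lambda$ while $z<\Delta/2$. The vector $w-(0,\Delta)$ does so while $z\ge\Delta/2$. Thus there is a constant $T_0$ such that a path which stays on one side of $\Delta/2$ for time $T_0$ stays there until the stage ends.

From any stopping time after $b$ with $z\le\Delta/2$, the following three events for the noise of $z$ occur together with probability bounded below:

- It falls by at least $(C_1+1)/\Delta$ in time $\Delta^{-2}$.
- Its subsequent increment over time $t$ stays below $1/\Delta+\Delta t$.
- Its subsequent oscillation over time $T_0$ is below $\Delta/4$.

The first event brings $z$ to at most $\Delta/2-1/\Delta$. The drift in the barrier is at most $-\Delta$, so the second prevents a direct return to $\Delta/2$, and the third prevents a later crossing of the barrier.

Each interval of length $2T_0+1$ therefore settles the side with conditional probability bounded below. The first half of the stage contains order $L^3$ such intervals. Outside a negligible event, there is thus a $\beta\in\{0,1\}$ such that

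$$s-(0,\beta\Delta)-s^0\quad\text{is negligible at the end of the stage.} \tag{21}$$

**Step 3: The saving in one stage.** On $[0,t_1]$, we have $|w|=O(L^{1/4})$. The process $\xi:=z-\vartheta$ then has drift $b\operatorname{sgn}\xi+O(L^{5/4})$, so it is repelled from zero with speed at least $b/2$.

The variables $\Xi^\pm:=\sup_t(\pm\nu_t^1-bt/2)$ are exponential with rate $b$ and independent of $s_0$. The sign of $\xi$ stays constant on $[0,t_1]$ if $\xi_0<-\Xi^+$ or $\xi_0>\Xi^-$.

Let $\mathcal A:=\{z_0\ge z_\star-L^{-5/4}\}$, so that $\mathbb P(\mathcal A)=(1+o(1))\varpi$. The Gaussian bound $p^*\{z\ge z_\star-y\}\le\varpi e^{CLy}$ for $y\ge0$ gives

$$\mathbb P\big(\mathcal A^c,\ \xi_0\ge-\Xi^+\big)\le\varpi\,\mathbb E\big[e^{CL\Xi^+};\ \Xi^+>L^{-5/4}\big]=O\big(\varpi e^{-L^{1/4}/2}\big).$$

After $t_1$, both $\vartheta-z_\star$ and $\bar z-\vartheta$ are at least $L^{1/4}$. By the Borell–TIS inequality on unit intervals, it is rare for $z^0$ to exceed $z_\star+L^{1/4}/2$ during the stage. Hence $s=s^0$ on $\mathcal A^c$, outside a rare event.

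On $\mathcal A$, put $\tilde s:=s^0-e^{A_ct}s_\star$. Conditional on $\mathcal A$, the norm of $\tilde s_0$ has an exponential tail, uniformly in $L$. Thus $|\tilde s|\le L^{1/8}$ throughout the stage, outside a rare event.

Tanaka's formula gives $|\xi_t|\ge bt/2+W_t$ on $[0,t_1]$, where $W$ is a Wiener process independent of $s_0$. Outside a rare subset of $\mathcal A$, the sign of $\xi$ is therefore constant on $[t_0,t_1]$, where $t_0:=L^{-11/8}$. Use of the other branch of the control before $t_0$ displaces the path by $O(bt_0)=O(L^{1/8})$. This is smaller than the margins of order $L^{1/4}$, so the side does not change after $t_1$ either. It follows that, for some $c>0$,

$$s=\beta\bar s+(1-\beta)e^{A_ct}s_\star+\tilde s+O(L^{1/8}e^{-ct}),\qquad s^0=e^{A_ct}s_\star+\tilde s .$$

The controls decompose in the same way after $t_0$.

We now subtract the cost of $s^0$ from that of $s$. The terms quadratic in $\tilde s$ cancel. Since $\int\bar v^2dt=O(L^{7/4})$, the deterministic terms give $-\beta\mathcal EL^2+O(L^{7/4})$. The deterministic parts of $(x,u,v)$ have absolute integrals $O(L^{3/2})$, so the cross terms are $O(L^{13/8})$. The interval $[0,t_0]$ contributes $O(b^2t_0)=O(L^{13/8})$.

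Up to rare events, $\{\beta=1\}$ is contained in $\mathcal A$ and contains $\{\xi_0>L^{-5/4}\ge\Xi^-\}$. Hence $\mathbb P(\beta=1)=(1+o(1))\varpi$. Costs are polynomially bounded in $L$ outside negligible events, and the latter are handled by the Cauchy–Schwarz inequality. We obtain

$$\mathbb E[\text{cost of the stage}]=J_R\,(b+L^3)-(\mathcal E+o(1))L^2\,\mathbb P(\beta=1). \tag{22}$$

**Step 4: One cycle.** A *well* with center $c(t)$ is the control $\kappa(z-c)+(0,\dot c)^\top$. Under it, the offset $s-(0,c)$ obeys the original closed-loop equation. When several wells are present, the controller uses the one nearest to $z$. Put

$$n:=\lceil L^2e^{L^2/2}\rceil,\qquad\ell:=e^{2L^2},\qquad y_j:=j\ell L^2,\qquad T_w:=y_n^2 .$$

The cycle starts with a single *main* well at zero and has four phases.

1. *Splitting.* Repeat the following $n$ times. In place of the main well, apply a stage translated to its center. Then open a new well at distance $\Delta$ to its right, and move the main well to the left by $L^2$ at speed $e^{-L^2}$.
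2. *Writing.* Number the wells $0,\dots,n$. For $0\le t\le T_w$, give $\zeta$ the drift $-(\zeta-y_j)/\tau_t$, where $\tau_t:=T_w+\ell^2-t$ and $j$ is the well nearest to $z$.
3. *Merging.* Move all wells to zero at speed $e^{-L^2}$. During this phase, use the well $j$ for which $y_j$ is nearest to $\zeta$.
4. *Resting.* Apply $\kappa(z)$ for time $L^3$.

The spare coordinate is uncontrolled outside the writing phase. All centers and durations are deterministic, so repeating the cycle defines an admissible time-periodic control.

**Step 5: The cost of a cycle.** The cycle length and the deviation of $(u,v^1)$ from $\kappa(z)$ are $e^{O(L^2)}$. Thus $s$ is always the sum of a stable Gaussian process and a term bounded by $e^{O(L^2)}$. Whichever indices are used, each writing phase contracts $\zeta$ toward $[0,y_n]$. Hence $\zeta$ is always the sum of a term bounded by $y_n$ and a centered Gaussian variable of variance $O(T_w)$.

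These bounds are uniform over cycles. Negligible events and negligible errors in total variation therefore change the expected cost of a cycle negligibly. They also show that, after each resting phase, the law of $s$ is $p^*$ up to such an error. We consider any cycle after the first.

By (21) and Gaussian tail bounds, the probability of leaving a well other than by a stage is negligible. Each move of the main well lasts longer than $L^3$. At its end, the joint law of the offset and the well index is therefore within a negligible error of a product law with offset $p^*$. Thus (22) applies in each stage to the paths still in the main well. Since $n\varpi\to\infty$, a path leaves the main well with probability $1-o(1)$, and it does so at most once. The stages save $(\mathcal E+o(1))L^2$ in total.

During writing, $j$ is constant outside a negligible event, and then

$$\frac{\zeta_t-y_j}{\tau_t}=\frac{\zeta_0-y_j}{\tau_0}+\int_0^t\frac{d\nu^2_{t'}}{\tau_{t'}} .$$

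The expected cost of controlling $\zeta$ is consequently at most

$$M\Big(\frac{\mathbb E(\zeta_0-y_j)^2}{T_w}+\log\big(1+T_w/\ell^2\big)\Big)+o(1)=ML^2+O(\log L).$$

At the end of writing, $\zeta-y_j$ is a centered Gaussian variable of variance at most $\ell^2$, plus a term that is smaller than $\ell$ outside a negligible event. Merging lasts less than $\ell^2$, and the targets are $\ell L^2$ apart. The correct well is therefore used throughout merging, outside a negligible event.

Moving a well adds $M\dot c^2-2MG\dot c\,(z-c)$ to the running cost. The conditional mean of the offset decays exponentially, so all moves together add $O(nL^2e^{-L^2})=o(1)$ in expectation. Apart from these contributions, the cost rate is $J_R$. Hence

$$\mathbb E[\text{cost of a cycle}]\le J_R\cdot(\text{cycle length})-(\mathcal E-M)L^2+o(L^2).$$

By (20), a sufficiently large fixed $L$ proves the lemma. ∎

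### G. Proof of Theorem 2 and Proposition 1

Suppose that $M\le M_c$. By Lemma 2, $\theta:=M(S^*/k^*+1/2)$ is at most $M$. For this $\theta$, the difference $f_1-f^\theta$ vanishes to second order at $(k^*,S^*)$, so this point is stationary for $f^\theta$. Formula (19) shows that $f^\theta$ is convex, since $V(k)$ is convex and $a\ge0$. Its minimum is therefore $J_R$. Lemma 3 gives $J_R\le\bar J_d\le\bar J_d^{\rm lin}\le J_R$.

Suppose that $M>M_c$. Lemmas 2 and 4 give $\bar J_d<J_R$ for $d\ge2$. Now let $d\ge3$, and let $(h,k,S)$ minimize (5). If $h=1$, then $\bar J_d^{\rm lin}=J_R$ and we are done.

If $h<1$, replace $(h,k)$ by $(e^\epsilon h,e^{-\epsilon}k)$. At $\epsilon=0$, the first two terms of (5) have a strictly negative total derivative. The derivative of the third has the sign of $hS-k/2$. Stationarity therefore forces $hS>k/2$.

Choose orthonormal memory directions $\mathbf n_1,\mathbf n_2$ with $\mathbf n_1^\top\mathbf e_1=h$ and $\mathbf n_2^\top\mathbf e_1=0$, which is possible because $d\ge3$. The scaling $(t,x,z)\mapsto(ht,\sqrt h\,x,\sqrt h\,z)$ turns the problem in these two directions into (4) with $d=2$. Its Riccati controller has parameters $(k,hS)$. Lemma 4 improves on it strictly, which proves Theorem 2.

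For Proposition 1, write $k,S$ for $k^*,S^*$, and let $\Phi$ be the argument of $\mathcal R$ in (3). The $zz$ entry of $\mathcal R(\Phi)$ is $-(\Phi N\Phi)_{zz}$, so (3) requires $\Phi=\operatorname{diag}(\psi,0)$. By (7), this form is obtained exactly when

$$\psi=rg,\qquad\theta=M(S/k+1/2),\qquad\Theta=V(\pi V-\theta),$$

where $V=V(k)$ and $\pi:=\Pi_{xx}-\psi$. Condition (3) then becomes $q+2a\psi-\psi^2/r\ge0$, that is, $g\le a+\lambda$. By Lemma 2, this means $M\le M_c$.

It remains to check that $\Theta\ge0$ in this case. The $xx$ entry of the equation for $\Pi$ gives $2(k-a)\pi=q+2a\psi>0$. The condition $\partial_kf_1=0$ then gives $2\pi(V-k)=\theta k/S\ge2\theta$. Hence $\pi V\ge\theta$. ∎

### H. Proof of Theorem 3

By Theorem 2, we may assume $M>M_c$. Let $k_1$ minimize the function $F$ in (14). Since $F'(k_0)>0$, we have $k_1<k_0$. Lemma 3 with $\theta=M$ gives $\bar J_d\ge F(k_1)$. We construct a linear controller with cost at most $2F(k_1)$.

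Put

$$\hat V:=\max\{V(k_1),\ r/(2\Psi)\},\qquad\iota:=a\hat V+\tfrac12,\qquad S:=\min\{\iota/\lambda,\ \hat V\}.$$

Because $a\le\lambda$, we have $r(\lambda S-\iota)^2/S\le r/(4\hat V)\le\Psi/2$. With $V=\hat V$, the expression (13) is therefore at most $2\Psi+(\Psi^2/r)V(k_1)$.

Let $k_2\le k_1$ be the smaller root of $V(k)=\hat V$, that is, of $k^2-2\hat Vk+2\iota=0$. On $[k_2,\sqrt{2\iota}]$, define

$$h(k):=\frac{\iota+k^2/2}{k\hat V},\qquad\alpha(k):=\frac{h(k)S}k .$$

Then $V(h(k),k)=\hat V$, and $h$ decreases from $h(k_2)=1$. We have $\alpha(\sqrt{2\iota})=S/\hat V\le1$. We also have $\alpha(k_2)\ge1/2$, because $k_2\le\hat V$ and $k_2<k_0$. Whenever $1/2\le\alpha\le3/2$,

$$\frac{(hS+k/2)^2}S=hk\,\frac{(\alpha+1/2)^2}\alpha\le\frac83hk .$$

If $\alpha(k_2)\le3/2$, choose $k=k_2$, so that $hk\le k_1$. Otherwise, choose $k$ with $\alpha(k)=3/2$. In that case,

$$hk\hat V=\iota+hkS/3\le\iota+hk\hat V/3,$$

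so $hk\le3\iota/(2\hat V)\le3k_1/2$. In both cases the memory cost is at most $4Mk_1$. Hence $f_h(k,S)\le2F(k_1)$, and Lemma 1 completes the proof. ∎

### I. Proof of Theorem 4

We use the following result of Bogachev and Röckner [18]. If $\mu$ is an invariant probability law of $ds=b(s)\,dt+d\omega$ and $b\in L^2(\mu)$, then $\mu$ has a density $p$ with $\sqrt p\in W^{1,2}$. Moreover, $\nabla p/p$ is the orthogonal projection in $L^2(\mu)$ of $2b$ onto the closure of the gradients of test functions.

We may assume that the mean cost is finite, so the drift is square-integrable. The quoted result gives $\mathbb E[b^\top\nabla\log p]=\frac12\mathbb E|\nabla\log p|^2$.

We use the notation of Appendix E, with stationary expectations in place of time averages. The probability current $(m+v)p(z)-p'(z)/2$ of the memory is constant and integrable on $\mathbb R$, so it vanishes. Thus $m+v=\ell_0'/2$.

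It follows that (15) and (16) hold with zero on the left, and hence (17) holds. Stationarity of $\mathbb Ex^2$ gives (18). In addition,

$$\mathbb Ev^2=\mathbb E(m-\ell_0'/2)^2=S+k+\mathcal I/4\ge(S+k/2)^2/S .$$

The mean cost is therefore at least $f_1(k,S)\ge J_R$. ∎

### J. Proof of Theorem 5

We first bound the cost of affine controls below by an absolute constant. We then construct nonlinear controls whose costs tend to zero.

**Affine controls.** Let $\eta:=10^{-3}$ and $\varepsilon,\gamma\le\eta$. We claim that every affine control has $J_T\ge\eta^2T$ once $T$ is large enough, uniformly in the control. The constant part of an affine control affects only the mean and adds a nonnegative cost. We may therefore assume that the control is linear.

Let $X$, $Y$, and $Z$ denote $\mathbb Ex^2$, $\mathbb E[xz]$, and $\mathbb Ez^2$. Write $u=\hat uz/\sqrt Z$, $v=\hat vz/\sqrt Z$, and $\mu:=Y/\sqrt Z$. Then

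$$\dot X=-2\varepsilon X+2\hat u\mu+1,\qquad\dot Y=-\varepsilon Y+X+\hat u\sqrt Z+\hat v\mu,\qquad\dot Z=2Y+2\hat v\sqrt Z+\gamma^2 .$$

Define

$$\tau:=\sqrt{1+Z},\qquad\varrho:=(X\tau^2-Y^2)^{1/3},\qquad b:=\varrho^3/\tau^3 .$$

These quantities satisfy $\mu^2\le b\tau^3$ and $X-\mu^2\le b\tau\le X$. Direct differentiation gives

$$\frac d{dt}\frac Y\tau=b-\frac{\varepsilon Y}\tau+\frac{\hat u\sqrt Z}\tau+\frac{\hat v\mu}{\tau^3}-\frac{\gamma^2Y}{2\tau^3}\ge b-\varepsilon\sqrt X-|\hat u|-(|\hat v|+\gamma^2)\sqrt b, \tag{23}$$

$$\frac d{dt}\varrho^3=-2\varepsilon\varrho^3+\tau^2+2\hat u\mu+2\hat v\sqrt Z(X-\mu^2)+\gamma^2X\ge-2\varepsilon\varrho^3+\tau^2\big(1-2|\hat u|\sqrt b-2|\hat v|b\big).$$

Divide the last inequality by $\varrho^2(1+\varepsilon\varrho)$. Using $2|\hat u|b^{-1/6}\le\hat u^2+\frac12+\frac12b^{-2/3}$ and $\varrho b^{2/3}=b\tau\le X$, we obtain

$$\frac3\varepsilon\frac d{dt}\log(1+\varepsilon\varrho)\ge\frac1{2(b^{2/3}+\varepsilon X)}-\frac52-\hat u^2-2|\hat v|b^{1/3}. \tag{24}$$

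Suppose that $J_T\le\eta^2T$ along a sequence of controls and horizons $T\to\infty$. Shorten the horizons as in Appendix E. The time averages of the left sides of (23) and (24) are then $o(1)$.

From (23), $\langle b\rangle\le2\eta+2\eta\sqrt{\langle b\rangle}+o(1)$. Thus $\langle b\rangle\le8\eta$ and $\langle b^{2/3}\rangle\le0.04$ for large $T$. By Jensen's inequality, the first term on the right of (24) has average above $12$. The subtracted terms have total average below $3$. This contradiction proves the claim.

**Nonlinear controls.** For a large integer $n$, put $\varepsilon:=n^{-7}$. Choose smooth 1-periodic functions $\chi,\tilde\chi$ with values in $[0,1]$ such that $\max\chi=1$ and $\tilde\chi=1$ on the support of $\chi$. Let the support of $\tilde\chi$ have length at most $\vartheta<1$ per period. Use the control

$$u(z)=-n^{-3}+n\,\tilde\chi(z/\gamma),\qquad v(z)=-\chi(z/\gamma).$$

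The phase $\phi:=z/\gamma\bmod1$ obeys $d\phi=\gamma^{-1}(x-\chi(\phi))\,dt+d\nu$. The pair $(x,\phi)$ is a nondegenerate diffusion with Lyapunov function $x^4$. Hence $J_T/T$ converges to the mean running cost under its unique invariant law. The fourth moment of $x$ under this law is bounded uniformly in $\gamma$.

Let $\pi$ be a weak limit point of these laws as $\gamma\to0$, and let $\pi_x$ be the conditional law of $\phi$. The mean costs converge along the same subsequence. Multiply the stationarity equation by $\gamma$ and pass to the limit. For almost every $x$, the signed measure $(x-\chi)\pi_x$ is then a constant multiple of Lebesgue measure.

Put $\alpha(x):=\int\tilde\chi\,d\pi_x$. If $0<x<1$, the function $x-\chi$ takes both signs, so the constant is zero. Thus $\pi_x$ is supported on $\{\chi=x\}$, and $\alpha(x)=1$. If $x\notin[0,1]$, then $\pi_x$ has density proportional to $1/|x-\chi|$, and $\alpha(x)\to0$ as $\vartheta\to0$.

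Test functions of $x$ alone show that the marginal of $x$ is stationary for the drift $-\varepsilon x-n^{-3}+n\alpha(x)$. Its density is proportional to the exponential of twice a primitive of this drift. The mean cost is at most

$$\mathbb E\big[\varepsilon x^2+2n^{-6}+3n^2\alpha(x)\big].$$

By dominated convergence as $\vartheta\to0$, we may evaluate this bound with $\alpha=\mathbf 1_{(0,1)}$ and the density proportional to

$$\exp\Big(-n^{-7}x^2-2n^{-3}x-2n\min\{1,(1-x)_+\}\Big).$$

The integral of this function over $[1,\infty)$ is at least $cn^3$ for an absolute constant $c>0$. Its integral over $(0,1)$ is at most $1$. Its integral against $\varepsilon x^2$ is $O(n^2)$ over $x>0$. Over $x<0$, completing the square bounds that integral by $e^{-n}$ times a polynomial in $n$.

The limiting mean cost is therefore $O(1/n)$. Choosing first $n$ large, then $\vartheta$ small, and then $\gamma$ small gives $\lim_T J_T/T<\eta^2/C$. Together with the bound for affine controls, this proves the theorem. ∎
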